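\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tad}{\Theta_{\mathrm{ad}}}

\title{Rigidity and Optimal Approximation in\\ Quantum-Hydrodynamic Generative Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
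In the generative model of Antil, Kaltenbach, and Shah, a reference density is transported by the free Schr\"odinger equation, and the initial phase function is the only control. They determined which isotropic Gaussian targets are reached by isotropic quadratic phase functions. We solve their exact phase-control problem for every Gaussian reference density and every target measure. Their standing assumption of a Lipschitz velocity field holds if and only if the initial phase function is quadratic, and the reachable targets are precisely the Gaussians with $\Sigma_\star\succeq\frac{T^2}{4m^2}\Sigma_0^{-1}$. Arbitrary measurable phase functions reach no further target whose tails are lighter than $e^{-cr\log r}$ for every $c>0$, and this threshold is sharp.

Without the Lipschitz assumption, however, every target with finite variance can be approximated. In every dimension, and for every positive reference density with finite Fisher information, the optimal transport phase function has $2$-Wasserstein error $\mathcal O(\sqrt T)$ as $T\to0$. No regularity of the target is needed. For a Gaussian reference density and a two-point target, no measurable phase function achieves a better rate.
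\end{abstract}

\noindent{\small\emph{AMS MSC (2020):} Primary: 35Q41, 81Q93; Secondary: 49Q22, 42B10, 60G40}

\section{Introduction}

A generative model converts samples of a simple reference law into samples of a target law, so a basic question is which targets it can produce. We study this question for the quantum-hydrodynamic model of Antil, Kaltenbach, and Shah \cite{AKS}. Given a mass $m>0$, a time $T>0$, and a probability density $\rho_0$ on $\R^d$, one selects an \emph{initial phase function} $\theta_0\colon\R^d\to\R$ and solves, in units with $\hbar=1$,
\begin{equation}\label{eq:schr}
\ii\partial_t\Psi=-\tfrac1{2m}\Delta\Psi\quad\text{in }\R^d\times(0,T),\qquad \Psi(\cdot,0)=\sqrt{\rho_0}\,e^{\ii\theta_0}.
\end{equation}
Writing $\Psi=\sqrt\rho\,e^{\ii\theta}$, one moves samples of $\rho_0$ along the velocity field $\bv=\frac1m\nabla\theta$. The \emph{exact phase-control problem} asks for a $\theta_0$ such that
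$\mu_T^{\theta_0}:=|\Psi(\cdot,T)|^2\dd x$
equals a prescribed measure $\mu_\star$.

The reachability theorem \cite[Thm.~3.2]{AKS} treats the reference law $\cN(\bc_0,\sigma_0^2I_d)$ and isotropic quadratic phase functions. It states that one of them reaches $\cN(\bc_\star,\sigma_\star^2I_d)$ if and only if $\sigma_\star\ge T/(2m\sigma_0)$. Other phase functions and anisotropic targets are left aside (\emph{cf}.\ \cite[Rem.~3.4]{AKS}). For non-Gaussian targets, \cite{AKS} gives numerical experiments and a conditional Wasserstein estimate for targets within distance $\mathcal O(T)$ of the reference law \cite[Thm.~4.1]{AKS}. The theory there assumes that $\bv$ is globally Lipschitz in space.

We determine the whole reachable set under that assumption, for any Gaussian reference density. We then determine the order of the worst-case error when the assumption is dropped.

\paragraph{Relation to previous work and novelty.}
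Exact phase control is a form of Pauli's problem of prescribing both $|\psi|$ and $|\widehat\psi|$. Its solutions \emph{within} the class of Gaussian wave functions are studied in \cite{MP,dG}, and the covariance inequality below is the uncertainty principle. To show that there are no other solutions, we start from analytic continuation and reflection, a standard device in phase retrieval (\emph{cf}.\ \cite{Jaming,RS}). For Gaussian tails, it leads to entire functions of finite order and to Hadamard factorization. Our tail condition allows functions of infinite order. The threshold parallels Ostrovskii's sharpening of Marcinkiewicz's theorem on zero-free characteristic functions (\emph{cf}.\ \cite{VOU}). To our knowledge, the sharp relation between tails and bandwidth and the resulting classification of Lipschitz Madelung flows are new.

Optimal transport potentials are used as phase functions in laser beam shaping, where they are motivated by stationary phase \cite{Swan}. Bounds for the $L^2$-error in a related beam-shaping problem are given in \cite{Gemmer}. Convergence without a rate follows from the theory of Wigner measures \cite[Ex.~III.5]{LP}. Wasserstein estimates comparing quantum and classical dynamics in phase space are developed in \cite{GP}. Savinson \emph{et al.}\ \cite{Sav} recently proved universality for Schr\"odinger samplers controlled by a potential that depends on space and time. Here there is no potential, and we obtain the optimal rate for arbitrary, possibly singular, targets.

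The upper bound combines three known ideas. A position measurement convolves the momentum distribution (\emph{cf}.\ \cite{JS}). A measure can be decomposed by successive noisy observations, as in Eldan's stochastic localization \cite{Eldan}. A positive measure defines a local length scale of Otelbaev type (\emph{cf}.\ \cite{FNR}). The lower bound adapts the Modica--Mortola argument for phase transitions \cite{MM}.

\paragraph{Main contributions.}
\begin{itemize}
\item \emph{Complete reachability theorem} (Theorem~\ref{thm:main}). For the reference law $\cN(\bc_0,\Sigma_0)$, the admissible phase functions of \cite{AKS} are exactly the polynomials of degree at most two. They reach exactly the Gaussians with $\Sigma_\star\succeq\frac{T^2}{4m^2}\Sigma_0^{-1}$. We list all measurable phase functions that reach such a target.
\item \emph{Sharp tail threshold} (Theorem~\ref{thm:band}). Terminal tails of size $e^{-\kappa r\log r}$ confine the spectrum of $\theta_0$ to the ball of radius $2m/(\kappa T)$, and this radius is optimal. Lighter tails force $\theta_0$ to be quadratic. In particular, no measurable phase function reaches the bimodal targets of \cite[Sec.~5]{AKS}.
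\item \emph{Approximation of every target} (Theorem~\ref{thm:upper}). If $\rho_0>0$ has Fisher information $\cI$ and $\mu_\star$ has variance $\cV$, the optimal transport phase function satisfies, with an absolute constant $C_0$,
\[
W_2^2(\mu_T^{\theta_0},\mu_\star)\le C_0\,d\,\tfrac Tm\sqrt{\cI\cV}+\tfrac{T^2}{4m^2}\cI .
\]
\item \emph{Optimality} (Theorem~\ref{thm:lower}). For isotropic Gaussian reference densities and every $T>0$, this is the worst-case error of the best measurable phase function, up to a factor depending only on $d$.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes the setting and expresses the terminal measure through the Fourier transform. Section~\ref{sec:exact} treats exact reachability. Section~\ref{sec:approx} proves the Wasserstein bounds and shows that deterministic sampling survives without the Lipschitz assumption.

\section{The Free Madelung System and Its Reachable Set}\label{sec:model}

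Throughout, $\rho_0$ is an almost everywhere positive probability density, and
\[
\tau:=T/m,\qquad a:=\sqrt{\rho_0},\qquad \mu_0:=\rho_0\dd x .
\]
We write $\|\cdot\|$ for the $L^2$-norm and $\widehat f(k)=(2\pi)^{-d/2}\int e^{-\ii k\cdot x}f(x)\dd x$. The Borel probability measures form the set $\cP(\R^d)$, and those with finite $p$-th moment form $\cP_p(\R^d)$. The $p$-Wasserstein distance is $W_p$, and $\mathsf m_2(\mu):=\int|y|^2\dd\mu$.

\subsection{Model equations and analytical setting}

For every Borel function $\theta_0$, the unitary group solves \eqref{eq:schr} in $L^2(\R^d)$ and defines $\mu_t^{\theta_0}:=|\Psi(\cdot,t)|^2\dd x$. The \emph{reachable set} is
\[
\cR_T:=\{\mu_T^{\theta_0}\mid \theta_0\colon\R^d\to\R\text{ Borel}\}.
\]
The classical setting of \cite{AKS} is formulated for the \emph{free Madelung system}
\begin{equation}\label{eq:mad}
\partial_t\rho+\tfrac1m\operatorname{div}(\rho\nabla\theta)=0,\qquad
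\partial_t\theta+\tfrac1{2m}|\nabla\theta|^2-\tfrac1{2m}\tfrac{\Delta\sqrt\rho}{\sqrt\rho}=0 .
\end{equation}

\begin{assumption}[Classical solution with Lipschitz velocity]\label{ass}
System \eqref{eq:mad} has a solution with initial data $(\rho_0,\theta_0)$ such that:
\begin{itemize}
\item[\upshape(a)] $\rho,\theta\in C^1([0,T];C^0_{\rm loc}(\R^d))\cap C^0([0,T];C^2_{\rm loc}(\R^d))$;
\item[\upshape(b)] $\rho(\cdot,t)$ is a strictly positive probability density for every $t\in[0,T]$;
\item[\upshape(c)] $\bv=\frac1m\nabla\theta$ is Lipschitz in $x$, uniformly in $t$, and $|\bv(x,t)|\le C_T(1+|x|)$.
\end{itemize}
\end{assumption}

We denote by $\Tad$ the set of all $\theta_0$ for which Assumption~\ref{ass} holds. It consists of conditions (A.1), (A.2), and (A.4) of \cite[Assumption~2.1]{AKS}, except for uniqueness, which is automatic. Indeed, $\widetilde\Psi=\sqrt\rho\,e^{\ii\theta}$ solves \eqref{eq:schr} classically and has unit norm. Let $w$ be a Schwartz solution of the free Schr\"odinger equation and $\zeta_R=\zeta(\cdot/R)$ a standard cutoff function. Integration by parts gives $\frac{\mathrm d}{\mathrm dt}\int\zeta_R\widetilde\Psi\overline w\dd x=\mathcal O(1/R)$, uniformly on $[0,T]$. Hence $\int\widetilde\Psi\overline w\dd x$ is constant, and $\widetilde\Psi=\Psi$.

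For $\theta_0\in\Tad$, \cite[Prop.~2.3]{AKS} provides a global characteristic flow $X$ with
\begin{equation}\label{eq:flow}
\partial_tX(t;x)=\bv(X(t;x),t),\qquad X(0;x)=x,\qquad [X(t;\cdot)]_\#\mu_0=\mu_t^{\theta_0}.
\end{equation}

\subsection{Fourier representation of the terminal measure}

For $f\in L^2(\R^d)$, let $\nu[f]$ be the image of $|\widehat f(k)|^2\dd k$ under $k\mapsto\tau k$. Its mass is $\|f\|^2$, and $\mathsf m_2(\nu[f])=\tau^2\|\nabla f\|^2$.

\begin{proposition}[Terminal measure and its moments]\label{prop:fourier}
For every Borel function $\theta_0$,
\begin{equation}\label{eq:rep}
\mu_T^{\theta_0}=\nu[\psi],\qquad\text{where}\quad \psi:=a\,e^{\ii\Phi/\tau},\quad \Phi(x):=\tfrac12|x|^2+\tau\theta_0(x).
\end{equation}
If $\Phi$ is locally Lipschitz, $w\in H^1(\R^d;\R)$, and $w\nabla\Phi\in L^2$, then $\nu=\nu[we^{\ii\Phi/\tau}]$ satisfies
\begin{equation}\label{eq:mom}
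\int y\dd\nu=\int w^2\nabla\Phi\dd x,\qquad
\int y\otimes y\dd\nu=\int\bigl(w^2\,\nabla\Phi\otimes\nabla\Phi+\tau^2\,\nabla w\otimes\nabla w\bigr)\dd x .
\end{equation}
\end{proposition}

\begin{proof}
Expanding the square in the kernel $(2\pi\ii\tau)^{-d/2}e^{\ii|x-y|^2/(2\tau)}$ of the propagator gives $|\Psi(y,T)|=\tau^{-d/2}|\widehat\psi(y/\tau)|$. This holds for Schwartz data and extends to $L^2$ by density. For $f=we^{\ii\Phi/\tau}$, we have $-\ii\tau\nabla f=(w\nabla\Phi-\ii\tau\nabla w)e^{\ii\Phi/\tau}$. Applying Plancherel's theorem and taking real parts yields \eqref{eq:mom}.
\end{proof}

\begin{proposition}[Closedness and optimal phase functions]\label{prop:closed}
The set $\cR_T$ is narrowly closed in $\cP(\R^d)$. For $p\in[1,\infty)$ and $\mu_\star\in\cP_p(\R^d)$, the functional $\theta_0\mapsto W_p(\mu_T^{\theta_0},\mu_\star)$ attains its infimum over the Borel functions.
\end{proposition}

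\begin{proof}
Suppose that $|\psi_n|=a$ and that the measures $\nu[\psi_n]$ are tight. Then
\[
\|\psi_n(\cdot+h)-\psi_n\|^2=\int|e^{\ii h\cdot y/\tau}-1|^2\dd\nu[\psi_n]\to0\qquad(h\to0),
\]
uniformly in $n$. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^2$ to some $\psi$ with $|\psi|=a$. Along it, $\nu[\psi_n]\to\nu[\psi]\in\cR_T$ in total variation. Narrowly convergent sequences are tight, which proves the first claim. Sequences at bounded $W_p$-distance from $\mu_\star$ are also tight, and $W_p$ is narrowly lower semicontinuous. This proves the second.
\end{proof}

\section{Gaussian Rigidity and Phase-Controlled Reachability}\label{sec:exact}

In this section, $\mu_0=\cN(\bc_0,\Sigma_0)$ with $\Sigma_0$ positive definite. We first show that the tails of the terminal measure restrict the frequencies of the initial phase function. We then deduce the reachability theorem.

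\subsection{Terminal tails and the spectrum of the initial phase function}

The \emph{tail index} of $\mu\in\cP(\R^d)$ is
\[
\kappa(\mu):=\sup\Bigl\{c\ge0\Bigm|\int e^{c|y|\log_+|y|}\dd\mu(y)<\infty\Bigr\}\in[0,\infty].
\]
It is infinite whenever $\int e^{|y|^{1+\varepsilon}}\dd\mu<\infty$ for some $\varepsilon>0$. This covers compactly supported measures and finite Gaussian mixtures. We call two phase functions \emph{equivalent} if they agree modulo $2\pi$ almost everywhere.

\begin{theorem}[Light tails force a band-limited phase function]\label{thm:band}
Let $\theta_0$ be a Borel function with $\kappa:=\kappa(\mu_T^{\theta_0})>0$. Then $\theta_0$ is equivalent to a real-analytic function $\vartheta$ of polynomial growth with
\begin{equation}\label{eq:band}
\operatorname{supp}\widehat\vartheta\subseteq\bigl\{k\in\R^d\bigm| |k|\le\tfrac{2}{\tau\kappa}\bigr\}.
\end{equation}
If $\kappa=\infty$, then $\vartheta$ is a polynomial of degree at most two. Both statements are sharp: for every $b>0$, the phase function $\sin(bx_1)$ gives $\kappa=2/(\tau b)$.
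\end{theorem}

\begin{proof}
The function $\psi$ in \eqref{eq:rep} equals $e^{q}e^{\ii\theta_0}$, where $q:=\log a+\ii|x|^2/(2\tau)$ is a complex quadratic polynomial. Fix $c\in(0,\kappa)$ and set $\beta:=2/(\tau c)$. Constants $C$ may depend on $c$ and on the data, but not on $s$ or $z=x+\ii\eta\in\mathbb C^d$.

\emph{Step 1: Analytic continuation.} For $t,r\ge0$, Young's inequality gives $tr\le cr\log_+r+ce^{t/c}$. Hence, for $s\ge0$,
\begin{equation}\label{eq:mgf}
\|e^{s|k|}\widehat\psi\|^2=\int e^{2s|y|/\tau}\dd\mu_T^{\theta_0}\le C\exp(ce^{\beta s}).
\end{equation}
The Fourier inversion integral therefore extends $\psi$ to an entire function. By the Cauchy--Schwarz inequality, $|\psi(z)|\le C\|e^{(|\eta|+1)|k|}\widehat\psi\|$. Thus the entire function $F:=e^{-q}\psi$ satisfies
\[
\log|F(x+\ii\eta)|\le C(|x|^2+e^{\beta|\eta|}).
\]

\emph{Step 2: Reflection.} Since $F=e^{\ii\theta_0}$ almost everywhere on $\R^d$, the identity $F(z)\overline{F(\bar z)}=1$ holds on $\R^d$, and hence on $\mathbb C^d$. So $F$ has no zeros, and $F=e^{\ii\vartheta}$ for an entire function $\vartheta$. On $\R^d$, this function is real and equivalent to $\theta_0$. As $\log|F|=-\operatorname{Im}\vartheta$ and $\vartheta(\bar z)=\overline{\vartheta(z)}$, the bound of Step~1 becomes two-sided:
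\begin{equation}\label{eq:im}
|\operatorname{Im}\vartheta(x+\ii\eta)|\le C(|x|^2+e^{\beta|\eta|}).
\end{equation}

\emph{Step 3: Spectrum.} We apply the interior gradient estimate to the harmonic function $\operatorname{Im}\vartheta$ on unit balls of $\R^{2d}$. With the Cauchy--Riemann equations, it gives $|\nabla\vartheta(z)|\le C(1+|z|)^2e^{\beta|\eta|}$. Integrating from $0$ to $z$, we obtain
\[
|\vartheta(z)|\le C(1+|z|)^3e^{\beta|\eta|}.
\]
By the Paley--Wiener--Schwartz theorem \cite[Thm.~7.3.1]{Hor}, an entire function with this bound is the Fourier transform of a distribution supported in $\{|k|\le\beta\}$. Letting $c\uparrow\kappa$ proves \eqref{eq:band}.

If $\kappa=\infty$, then $\operatorname{supp}\widehat\vartheta\subseteq\{0\}$, so $\vartheta$ is a polynomial. By the growth bound, its degree is at most three. Let $\vartheta_3$ be its homogeneous cubic part. For fixed $x,\eta\in\R^d$, \eqref{eq:im} gives
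\[
|\eta\cdot\nabla\vartheta_3(x)|=\lim_{t\to\infty}t^{-2}|\operatorname{Im}\vartheta(tx+\ii\eta)|\le C|x|^2 .
\]
Since $\eta$ is arbitrary, $\vartheta_3=0$.

\emph{Step 4: Sharpness.} For $\theta_0=\sin(bx_1)$, we have $\psi=\sum_{n\ge0}\frac{\ii^n}{n!}\sin^n(bx_1)e^q$. The Fourier transform of $\sin^n(bx_1)e^q$ is a linear combination of translates of $\widehat{e^q}$ by vectors of length at most $nb$. The moduli of the coefficients sum to one. Consequently,
\[
\|e^{s|k|}\widehat\psi\|\le\sum_{n\ge0}\frac{e^{nbs}}{n!}\,\|e^{s|k|}\widehat{e^q}\|\le C\exp(e^{bs}+Cs^2).
\]
For $r\ge1$, take $s=b^{-1}\log r$. The identity in \eqref{eq:mgf} and Markov's inequality yield
\[
\mu_T^{\theta_0}(|y|>r)\le C\exp\bigl(-\tfrac2{\tau b}\,r\log r+2r+C\log^2r\bigr).
\]
Hence $\kappa\ge2/(\tau b)$. Equivalent continuous functions differ by a constant, so \eqref{eq:band} gives the reverse inequality.
\end{proof}

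\subsection{Exact reachability of arbitrary targets}

\begin{theorem}[Complete characterization of exact reachability]\label{thm:main}
Let $\mu_0=\cN(\bc_0,\Sigma_0)$ and $T>0$. Then $\Tad$ is the set of real polynomials of degree at most two. Moreover, for every $\mu_\star\in\cP(\R^d)$, the following are equivalent:
\begin{itemize}
\item[\upshape(i)] $\mu_\star=\mu_T^{\theta_0}$ for some $\theta_0\in\Tad$;
\item[\upshape(ii)] $\mu_\star=\mu_T^{\theta_0}$ for some Borel function $\theta_0$, and $\kappa(\mu_\star)=\infty$;
\item[\upshape(iii)] $\mu_\star=\cN(\bc_\star,\Sigma_\star)$ with $\bc_\star\in\R^d$ and $\Sigma_\star\succeq\frac{T^2}{4m^2}\Sigma_0^{-1}$.
\end{itemize}
In this case, the Borel phase functions reaching $\mu_\star$ are, up to equivalence, precisely
\begin{equation}\label{eq:phases}
\theta_0(x)=\tfrac1{2\tau}(x-\bc_0)\cdot\bigl(\Sigma_0^{-1/2}R\,\Sigma_0^{-1/2}-I_d\bigr)(x-\bc_0)+\tfrac1\tau(\bc_\star-\bc_0)\cdot(x-\bc_0)+\gamma,
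\end{equation}
where $\gamma\in\R$ and $R$ is any real symmetric matrix with
\begin{equation}\label{eq:R}
R^2=\Sigma_0^{1/2}\Sigma_\star\Sigma_0^{1/2}-\tfrac{\tau^2}4I_d .
\end{equation}
In {\upshape(ii)}, the condition $\kappa(\mu_\star)=\infty$ cannot be replaced by any finite lower bound on $\kappa(\mu_\star)$.
\end{theorem}

\begin{proof}
Let $\theta_0\in\Tad$. Gr\"onwall's lemma gives $1+|X(T;x)|\le e^{C_TT}(1+|x|)$. By \eqref{eq:flow}, it follows that $\int e^{\varepsilon|y|^2}\dd\mu_T^{\theta_0}<\infty$ for some $\varepsilon>0$. Thus $\kappa(\mu_T^{\theta_0})=\infty$, which proves (i)$\Rightarrow$(ii). Since $\theta_0$ is continuous, Theorem~\ref{thm:band} also shows that it is a polynomial of degree at most two.

Conversely, let $\theta_0$ be such a polynomial. Then $\widehat\Psi(k,t)=e^{-\ii t|k|^2/(2m)}\widehat\Psi(k,0)$ is a complex Gaussian. Hence $\Psi(\cdot,t)=e^{q_t}$ for quadratic polynomials $q_t$ with coefficients smooth in $t$ and $\operatorname{Im}q_0=\theta_0$. The pair $(e^{2\operatorname{Re}q_t},\operatorname{Im}q_t)$ solves \eqref{eq:mad} and has an affine velocity field, so $\theta_0\in\Tad$.

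For this $\theta_0$, write $\nabla\Phi(x)=B(x-\bc_0)+\bc$ with $B$ symmetric. The measure $\mu_T^{\theta_0}$ is Gaussian, and $\int\nabla a\otimes\nabla a\dd x=\frac14\Sigma_0^{-1}$. So \eqref{eq:mom} gives
\begin{equation}\label{eq:gauss}
\mu_T^{\theta_0}=\cN\bigl(\bc,\;B\Sigma_0B+\tfrac{\tau^2}4\Sigma_0^{-1}\bigr).
\end{equation}
By Theorem~\ref{thm:band}, every Borel phase function that reaches a target of infinite tail index is equivalent to such a polynomial. Hence \eqref{eq:gauss} proves (ii)$\Rightarrow$(iii).

The measure \eqref{eq:gauss} equals $\cN(\bc_\star,\Sigma_\star)$ if and only if $\bc=\bc_\star$ and $R:=\Sigma_0^{1/2}B\Sigma_0^{1/2}$ solves \eqref{eq:R}. Under (iii), the right-hand side of \eqref{eq:R} is positive semidefinite, so a solution exists. This proves (iii)$\Rightarrow$(i) and \eqref{eq:phases}. Finally, the phase functions $\sin(bx_1)$ realize every tail index in $(0,\infty)$, and a measure of finite tail index is not Gaussian.
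\end{proof}

\begin{corollary}[Positive matching error]\label{cor:gap}
Let $\mu_\star$ be compactly supported, or a finite Gaussian mixture that is not itself Gaussian. Then, for every $T>0$, the target $\mu_\star$ has positive distance from $\cR_T$ in the Hellinger metric and in every $W_p$, $p\in[1,\infty)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\mu_\star\notin\cR_T$. Convergence in any of these metrics implies narrow convergence, so Proposition~\ref{prop:closed} applies.
\end{proof}

\begin{remark}[Nonuniqueness and scope]
For isotropic $\Sigma_0$ and $\Sigma_\star$, the solutions of \eqref{eq:R} are $R=(\sigma_0^2\sigma_\star^2-\tau^2/4)^{1/2}(I_d-2\Pi)$, where $\Pi$ is any orthogonal projection. The two branches in \cite[Thm.~3.2]{AKS} correspond to $\Pi=0$ and $\Pi=I_d$.

Possibly degenerate Gaussians form a narrowly closed set. For any target outside it, the error achievable within $\Tad$ is therefore bounded below independently of $T$, $m$, and $\Sigma_0$. This does not conflict with the bimodal experiments in \cite[Sec.~5]{AKS}, which are approximate and use a bounded grid. It does show that their whole-space counterparts violate Assumption~\ref{ass}.
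\end{remark}

Approximating general targets from a Gaussian reference density thus requires leaving $\Tad$, which we do next.

\section{Approximate Realization of Arbitrary Target Measures}\label{sec:approx}

We now allow any almost everywhere positive $\rho_0$ with $a\in H^1(\R^d)$, and any $\mu_\star\in\cP_2(\R^d)$. With $\bc_\star$ the mean of $\mu_\star$, we set
\[
\cI:=4\|\nabla a\|^2,\qquad \cV:=\int|y-\bc_\star|^2\dd\mu_\star,\qquad \lambda:=\tau d .
\]
By the Brenier--McCann theorem \cite{McC}, there is a convex function $\Phi$ whose gradient $u:=\nabla\Phi$ pushes $\mu_0$ forward to $\mu_\star$. The domain of $\Phi$ is convex and has full Lebesgue measure, so $\Phi$ is finite and locally Lipschitz on $\R^d$. The \emph{optimal transport phase function} is
\begin{equation}\label{eq:ot}
\theta_0^\star(x):=\tfrac1\tau\bigl(\Phi(x)-\tfrac12|x|^2\bigr).
\end{equation}
By Proposition~\ref{prop:fourier}, the measure $\nu_0:=\mu_T^{\theta_0^\star}=\nu[ae^{\ii\Phi/\tau}]$ has mean $\bc_\star$, and
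\begin{equation}\label{eq:m2}
\mathsf m_2(\nu_0)=\mathsf m_2(\mu_\star)+\tfrac{\tau^2}4\cI .
\end{equation}
Since $u$ may be discontinuous, stationary phase does not apply. We instead localize the wave function, at a scale adapted to the local oscillation of $u$.

\subsection{Localization up to a stopping time}

Let $\chi$ be the multiple of $(1-|x|)_+$ with $\chi\ge0$ and $\|\chi\|=1$. In polar coordinates, one finds $\|\nabla\chi\|^2=\frac12(d+1)(d+2)\le3d^2$. Fix $r_0>0$ and set $r_n:=2^{-n}r_0$ and $\chi_n:=r_n^{-d/2}\chi(\cdot/r_n)$. Then $\nu[\chi_n]$ is a symmetric probability measure, and
\begin{equation}\label{eq:sn}
s_n:=\mathsf m_2(\nu[\chi_n])\le3\lambda^2r_n^{-2},\qquad \sum_{j=1}^ns_j\le4\lambda^2r_n^{-2}.
\end{equation}
Let $X_0\sim\mu_0$ and $\xi_n\sim\chi_n^2\dd x$, $n\ge1$, be independent. We observe $Z_n:=X_0+\xi_n$ and set $\mathcal F_n:=\sigma(Z_1,\dots,Z_n)$. By Bayes' formula, the conditional density of $X_0$ given $\mathcal F_n$ is $a_n^2$, where
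\[
a_0:=a,\qquad a_n:=\frac{\chi_n(\cdot-Z_n)\,a_{n-1}}{\|\chi_n(\cdot-Z_n)\,a_{n-1}\|}.
\]
The conditional mean and variance of $u(X_0)$ are
\[
M_n:=\int u\,a_n^2\dd x,\qquad V_n:=\int|u-M_n|^2a_n^2\dd x .
\]

\begin{proposition}[Stopping-time estimate]\label{prop:stop}
For every almost surely finite $(\mathcal F_n)$-stopping time $N\ge1$,
\[
W_2^2(\nu_0,\mu_\star)\le16\lambda^2\,\E[r_N^{-2}]+4\,\E[V_N]+\tfrac{\tau^2}2\cI .
\]
\end{proposition}

\begin{proof}
We may assume that $N$ is bounded. Indeed, $r_{N\wedge n}^{-2}\le r_N^{-2}$ and
$\E[V_{N\wedge n}]\le\E[V_N]+\E[|u(X_0)|^2\mathbf 1_{\{N>n\}}]$,
and the last term tends to zero as $n\to\infty$. Define
\[
\nu_n:=\nu[a_ne^{\ii\Phi/\tau}],\qquad \bar\nu:=\E[\nu_N],\qquad S:=\E\sum_{j=1}^Ns_j .
\]

\emph{Step 1: Effect of one observation.} For $f\in L^2$, the Fourier transform of $\chi_n(\cdot-z)f$ at $k$ is $(2\pi)^{-d/2}\int\widehat f(k-k')\widehat\chi_n(k')e^{-\ii k'\cdot z}\dd k'$. Plancherel's theorem in $z$ gives
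\[
\int\nu[\chi_n(\cdot-z)f]\dd z=\nu[f]*\nu[\chi_n].
\]
Given $\mathcal F_{n-1}$, the variable $Z_n$ has density $z\mapsto\|\chi_n(\cdot-z)a_{n-1}\|^2$. This density cancels the normalization in $\nu_n$, so
\begin{equation}\label{eq:conv}
\E[\nu_n\mid\mathcal F_{n-1}]=\nu_{n-1}*\nu[\chi_n].
\end{equation}

\emph{Step 2: Comparison of $\nu_0$ and $\bar\nu$.} The measure $\nu[\chi_n]$ has mean zero. By \eqref{eq:conv}, the process $\mathsf m_2(\nu_n)-\sum_{j=1}^ns_j$ is therefore a martingale. By Jensen's inequality, $\int g\dd\nu_n$ is a submartingale for every convex Lipschitz function $g$. Optional stopping yields
\begin{equation}\label{eq:cx}
\mathsf m_2(\bar\nu)=\mathsf m_2(\nu_0)+S,\qquad \int g\dd\nu_0\le\int g\dd\bar\nu .
\end{equation}
The inequality extends to all convex $g\colon\R^d\to\R$ by monotone convergence. By Strassen's theorem \cite[Thm.~8]{Str}, it implies the existence of $Y\sim\nu_0$ and $Y'\sim\bar\nu$ with $\E[Y'\mid Y]=Y$. Hence
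\[
W_2^2(\nu_0,\bar\nu)\le\E|Y'-Y|^2=\E|Y'|^2-\E|Y|^2=S .
\]

\emph{Step 3: Comparison of $\bar\nu$ and $\mu_\star$.} Let $\pi_n:=u_\#(a_n^2\dd x)$ be the conditional law of $u(X_0)$, so that $\E[\pi_N]=\mu_\star$. The function $a_n$ is $a$ times a bounded Lipschitz function. Thus \eqref{eq:mom} applies and shows that $\nu_n$ has the same mean $M_n$ as $\pi_n$. Using the coupling $\E[\nu_N\otimes\pi_N]$, and then \eqref{eq:cx} and \eqref{eq:m2}, we obtain
\begin{align*}
W_2^2(\bar\nu,\mu_\star)&\le\E\bigl[\mathsf m_2(\nu_N)+\mathsf m_2(\pi_N)-2|M_N|^2\bigr]\\
&=\mathsf m_2(\bar\nu)-\mathsf m_2(\mu_\star)+2\E[V_N]=S+\tfrac{\tau^2}4\cI+2\E[V_N].
\end{align*}
The triangle inequality gives $W_2^2(\nu_0,\mu_\star)\le4S+4\E[V_N]+\frac{\tau^2}2\cI$, and \eqref{eq:sn} concludes the proof.
\end{proof}

\subsection{The local length scale of a convex function}

For a convex function $\phi\colon\R\to\R$, define
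\begin{equation}\label{eq:ell}
\ell(x):=\sup\{r>0\mid\phi(x+r)+\phi(x-r)-2\phi(x)\le\lambda\}\in(0,\infty].
\end{equation}
The following inequality treats all scales at once. This is what avoids a logarithmic loss in the final estimate.

\begin{proposition}[Hardy-type inequality]\label{prop:hardy}
Let $w\in H^1(\R;\R)$ and $c\in\R$ satisfy $w(\phi'-c)\in L^2(\R)$. Then
\[
\int_\R\frac{w^2}{\ell^2}\dd x\le\frac{24}\lambda\,\|w'\|\,\|w(\phi'-c)\|+16\|w'\|^2 .
\]
\end{proposition}

\begin{proof}
If $\phi$ is affine, then $\ell\equiv\infty$. Otherwise, $\phi''$ is a nonzero positive Radon measure, and the second difference in \eqref{eq:ell} equals $\int(r-|x-y|)_+\,\phi''(\mathrm dy)$. This expression is continuous, nondecreasing, and unbounded in $r$. So $\ell$ is finite, and
\begin{equation}\label{eq:K1}
\int K(x,y)\,\phi''(\mathrm dy)=\frac\lambda{\ell(x)^2},\qquad\text{where}\quad K(x,y):=\frac{(\ell(x)-|x-y|)_+}{\ell(x)^2}.
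\end{equation}
Since $(\ell(x)-|x-x'|-|x'-y|)_+\le(\ell(x)-|x-y|)_+$, we have $\ell(x')\ge\ell(x)-|x-x'|$. Thus $\ell$ is $1$-Lipschitz.

Suppose that $K(x,y)>0$ and put $t=|x-y|$. By the Lipschitz property, the numerator of $K(x,y)$ is at most $\ell(y)$, and $\ell(x)\ge\max\{t,\ell(y)-t\}$. Therefore
\begin{equation}\label{eq:K2}
\int K(x,y)\dd x\le2\int_0^\infty\frac{\ell(y)}{\max\{t,\ell(y)-t\}^2}\dd t=6 .
\end{equation}
We take $w$ continuous and set $H(x):=\sup_{y\ne x}|w(x)-w(y)|/|x-y|$. This function is bounded by the larger of the two one-sided Hardy--Littlewood maximal functions of $w'$. Each of them has $L^2$-norm at most $2\|w'\|$, so $\|H\|^2\le8\|w'\|^2$. Whenever $K(x,y)>0$,
\[
w(x)^2\le2w(y)^2+2\ell(x)^2H(x)^2 .
\]
Integrating against $\lambda^{-1}K(x,y)\,\phi''(\mathrm dy)\dd x$ and using \eqref{eq:K1} and \eqref{eq:K2}, we find
\[
\int\frac{w^2}{\ell^2}\dd x\le\frac{12}\lambda\int w(y)^2\,\phi''(\mathrm dy)+16\|w'\|^2 .
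\]
Finally, for standard cutoff functions $0\le\zeta_R\le1$,
\[
\int\zeta_Rw^2\,\phi''(\mathrm dy)=-\int(\zeta_Rw^2)'(\phi'-c)\dd y\le\bigl(2\|w'\|+\|\zeta_R'\|_\infty\|w\|\bigr)\|w(\phi'-c)\|.
\]
Letting $R\to\infty$ proves the claim.
\end{proof}

\subsection{The Wasserstein estimate and deterministic generation}

\begin{theorem}[Approximate reachability of every target]\label{thm:upper}
Let $\rho_0$ be positive almost everywhere with $\sqrt{\rho_0}\in H^1(\R^d)$, and let $\mu_\star\in\cP_2(\R^d)$. Then, for every $T>0$, the phase function \eqref{eq:ot} satisfies
\begin{equation}\label{eq:upper}
W_2^2(\mu_T^{\theta_0^\star},\mu_\star)\le C_0\,d\,\frac Tm\sqrt{\cI\cV}+\frac{T^2}{4m^2}\,\cI ,
\end{equation}
where one may take $C_0=2\cdot10^4$.
\end{theorem}

\begin{proof}
By \eqref{eq:m2}, the independent coupling of $\nu_0$ and $\mu_\star$ has cost $2\cV+\frac{\tau^2}4\cI$. This proves \eqref{eq:upper} if $\cV\le\lambda^2\cI$. We may therefore assume that $\lambda^2\cI\le\cV$.

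\emph{Step 1: Directional length scales.} Let $\ell_j(x)$ be the length \eqref{eq:ell} for the restriction of $\Phi$ to the line $x+\R e_j$, evaluated at $x$. It is upper semicontinuous, hence measurable. Set $L:=(\sum_{j=1}^d\ell_j^{-2})^{1/2}$, which is finite everywhere.

We apply Proposition~\ref{prop:hardy} with $w=a$ and $c=\bc_\star\cdot e_j$ on almost every line parallel to $e_j$. Integrating over these lines, summing over $j$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:L}
\lambda^2\,\E[L(X_0)^2]\le12\lambda\sqrt{\cI\cV}+4\lambda^2\cI\le16\lambda\sqrt{\cI\cV}.
\end{equation}

\emph{Step 2: Local oscillation.} We claim that, if $\Phi$ is differentiable at $x$ and $x+h$, then
\begin{equation}\label{eq:osc}
2L(x)|h|<1\quad\Longrightarrow\quad|u(x+h)-u(x)|\le2\lambda L(x).
\end{equation}
Take finite numbers $0<t_j\le\ell_j(x)$ such that $\Lambda:=(\sum_jt_j^{-2})^{1/2}$ satisfies $2\Lambda|h|\le1$. The function $D(y):=\Phi(x+y)-\Phi(x)-u(x)\cdot y$ is convex and nonnegative, and $D(t_je_j)+D(-t_je_j)\le\lambda$. Hence $D\le\lambda$ on the convex hull $\{y\mid\sum_j|y_j|/t_j\le1\}$ of the points $\pm t_je_j$.

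Since $\sum_j|h_j|/t_j\le\Lambda|h|\le\frac12$, this set contains $h\pm\frac12t_je_j$. By convexity,
\[
\pm\tfrac12t_j\,\partial_jD(h)\le D(h\pm\tfrac12t_je_j)-D(h)\le\lambda .
\]
Thus $|\nabla D(h)|\le2\lambda\Lambda$. Letting $t_j\uparrow\ell_j(x)$ proves \eqref{eq:osc}.

\emph{Step 3: The stopping time.} Define
\[
N:=\min\{n\ge1\mid V_n\le\tfrac14\lambda^2r_n^{-2}\}.
\]
Almost surely, $\Phi$ is differentiable at $X_0$, and $a_n$ vanishes outside the open ball $B(Z_n,r_n)\subseteq B(X_0,2r_n)$. If $4r_nL(X_0)\le1$, then \eqref{eq:osc} gives
\[
V_n\le\int|u(x)-u(X_0)|^2a_n(x)^2\dd x\le4\lambda^2L(X_0)^2\le\tfrac14\lambda^2r_n^{-2}.
\]
So $N$ is finite, and $4r_{N-1}L(X_0)>1$ whenever $N\ge2$. It follows that $r_N^{-2}\le64L(X_0)^2+r_1^{-2}$. Proposition~\ref{prop:stop}, the definition of $N$, and \eqref{eq:L} now yield
\[
W_2^2(\nu_0,\mu_\star)\le17\lambda^2\,\E[r_N^{-2}]+\tfrac{\tau^2}2\cI
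\le\bigl(17\cdot64\cdot16+\tfrac12\bigr)\lambda\sqrt{\cI\cV}+17\lambda^2r_1^{-2},
\]
where we used $\tau^2\cI\le\lambda^2\cI\le\lambda\sqrt{\cI\cV}$. Letting $r_0\to\infty$ proves \eqref{eq:upper}.
\end{proof}

The phase function \eqref{eq:ot} need not belong to $\Tad$. Sampling, however, only requires trajectories from almost every starting point.

\begin{corollary}[Deterministic generation]\label{cor:gen}
Let $\mu_0$ be a nondegenerate Gaussian, $\mu_\star\in\cP_2(\R^d)$, and $\varepsilon>0$. Then some $\theta_0\in C_c^\infty(\R^d)$ satisfies \eqref{eq:upper} up to an additive error $\varepsilon$. For this $\theta_0$ and $\bv=\frac1m\operatorname{Im}(\nabla\Psi/\Psi)$, the characteristic $X(\cdot;x)$ exists on $[0,T]$ and avoids the zeros of $\Psi$ for almost every $x$, and \eqref{eq:flow} holds.
\end{corollary}

\begin{proof}
The function $\theta_0^\star$ is locally Lipschitz, and $\nabla\theta_0^\star\in L^2(\mu_0)$. By truncating its values, cutting off, and mollifying, we find $\theta_0^n\in C_c^\infty(\R^d)$ with $\theta_0^n\to\theta_0^\star$ almost everywhere and $\nabla\theta_0^n\to\nabla\theta_0^\star$ in $L^2(\mu_0)$. The corresponding functions $\psi$ in \eqref{eq:rep} converge in $H^1$. So the terminal measures converge narrowly together with their second moments, and hence in $W_2$.

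For $\theta_0=\theta_0^n$, the solution $\Psi$ is smooth and Schwartz in $x$. For such a solution, \cite[Thm.~1]{TT} gives the assertions on the characteristics, provided that $|\partial_t\rho+\bv\cdot\nabla\rho|$ and $\rho|\bv|$ are integrable over $\{\rho>0\}\subseteq\R^d\times[0,T]$. This holds because
\[
m|\partial_t\rho|\le|\Psi||\Delta\Psi|,\qquad m|\bv\cdot\nabla\rho|\le2|\nabla\Psi|^2,\qquad m\rho|\bv|\le|\Psi||\nabla\Psi|.\qedhere
\]
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}[Lower bound for all phase functions]\label{thm:lower}
Let $\mu_0=\cN(\bc_0,\sigma_0^2I_d)$ and $s>0$. If $\tau\le\sigma_0s/(60d)$, then every Borel function $\theta_0$ satisfies
\begin{equation}\label{eq:lower}
W_2^2\bigl(\mu_T^{\theta_0},\tfrac12(\delta_{se_1}+\delta_{-se_1})\bigr)\ge\frac{\tau s}{60\sigma_0}.
\end{equation}
Moreover, for every $\tau=T/m>0$,
\begin{equation}\label{eq:minimax}
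\max\Bigl\{\frac{\tau s}{240\sigma_0},\frac{\tau^2d}{4\sigma_0^2}\Bigr\}
\le\sup_{\mu_\star:\ \cV\le s^2}\ \min_{\theta_0}W_2^2(\mu_T^{\theta_0},\mu_\star)
\le C_0\,d^{3/2}\,\frac{\tau s}{\sigma_0}+\frac{\tau^2d}{4\sigma_0^2}.
\end{equation}
\end{theorem}

\begin{proof}
Set $c:=1/60$, $\delta:=\tau/(\sigma_0s)\le c/d$, and $\omega:=s/\tau$. Let $W$ be the distance in \eqref{eq:lower}, and suppose for contradiction that $W^2\le c\delta s^2$. Then the function $\psi$ in \eqref{eq:rep} belongs to $H^1$.

\emph{Step 1: Two slowly varying amplitudes.} Splitting $\widehat\psi$ according to the sign of $k_1$, we write
\[
\psi=e^{\ii\omega x_1}f_++e^{-\ii\omega x_1}f_- ,
\]
where $\nu[f_\pm]$ is the restriction of $\nu[\psi]$ to $\{\pm y_1>0\}$, translated by $\mp se_1$. Then
\[
\tau^2\bigl(\|\nabla f_+\|^2+\|\nabla f_-\|^2\bigr)=\int\min_\pm|y\mp se_1|^2\dd\nu[\psi]\le W^2 .
\]
Any mass in excess of $\frac12$ in either half-space must travel a distance of at least $s$. Hence
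\begin{equation}\label{eq:bal}
\bigl|\|f_+\|^2-\|f_-\|^2\bigr|\le2W^2/s^2\le2c^2 .
\end{equation}
Let $F:=|\nabla a|+|\nabla f_+|+|\nabla f_-|$ and $\varepsilon:=\pi\|F\|/\omega$. Since $\|\nabla a\|=\sqrt d/(2\sigma_0)$, we have $\tau\|F\|\le\frac12\sqrt d\,\delta s+\sqrt2\,W\le2s\sqrt{c\delta}$. Therefore
\begin{equation}\label{eq:small}
\varepsilon\le2\pi c,\qquad \sigma_0\varepsilon\|F\|=\frac{\pi\tau^2\|F\|^2}{\delta s^2}\le4\pi c .
\end{equation}

\emph{Step 2: The amplitudes barely overlap.} Put $g:=|f_+|-|f_-|$ and $h:=|f_+|+|f_-|$. As $t$ runs through $[0,\pi/\omega]$, the quantity
\[
A_x(t):=\bigl|e^{\ii\omega(x_1+t)}f_+(x)+e^{-\ii\omega(x_1+t)}f_-(x)\bigr|
\]
takes both values $|g(x)|$ and $h(x)$. We compare $A_x(t)$ with $|\psi(x+te_1)|=a(x+te_1)$, and the latter with $a(x)$. By absolute continuity on almost every line, for almost every $x$ and all such $t$,
\[
|A_x(t)-a(x)|\le\int_0^{\pi/\omega}F(x+t'e_1)\dd t' .
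\]
The right-hand side has $L^2$-norm at most $\varepsilon$. Hence $\|a-|g|\|\le\varepsilon$ and $\|a-h\|\le\varepsilon$.

Let $v:=g/a\in H^1_{\rm loc}$. Since $|g|\le|\psi|=a$, we have $|v|\le1$ and $a|\nabla v|\le F$. Moreover, $\int v\dd\mu_0=\int gh\dd x+\int g(a-h)\dd x$. With \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:v}
\int(1-|v|)^2\dd\mu_0\le\varepsilon^2,\qquad\Bigl|\int v\dd\mu_0\Bigr|\le2c^2+\varepsilon .
\end{equation}

\emph{Step 3: Cost of the transition.} The function $G:=2v-v|v|$ satisfies $|G|\ge|v|$, $|G-v|\le1-|v|$, and $\nabla G=2(1-|v|)\nabla v$. Let $\overline G:=\int G\dd\mu_0$. By \eqref{eq:v} and the Cauchy--Schwarz inequality,
\[
\int|G-\overline G|\dd\mu_0\ge1-3\varepsilon-2c^2,\qquad\int|\nabla G|\dd\mu_0\le2\varepsilon\|F\| .
\]
The Gaussian $L^1$-Poincar\'e inequality (\emph{cf}.\ \cite[Thm.~2.2]{Pis}) states that $\int|G-\overline G|\dd\mu_0\le\sqrt{\pi/2}\,\sigma_0\int|\nabla G|\dd\mu_0$. Together with \eqref{eq:small}, it gives
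\[
1\le6\pi c+2c^2+4\pi\sqrt{2\pi}\,c<0.85 .
\]
This contradiction proves \eqref{eq:lower}.

\emph{Step 4: Proof of \eqref{eq:minimax}.} The minimum exists by Proposition~\ref{prop:closed}. The upper bound is Theorem~\ref{thm:upper} with $\cI=d/\sigma_0^2$. For the Dirac target at the origin, every $\theta_0$ gives
\[
W_2^2(\mu_T^{\theta_0},\delta_0)=\tau^2\|\nabla\psi\|^2\ge\tau^2\|\nabla|\psi|\|^2=\frac{\tau^2d}{4\sigma_0^2}.
\]
If $\tau>\sigma_0s/(60d)$, this exceeds $\tau s/(240\sigma_0)$. Otherwise, \eqref{eq:lower} applies.
\end{proof}

\begin{remark}[Meaning and scope of Theorems~\ref{thm:upper} and \ref{thm:lower}]
In \cite[Thm.~4.1]{AKS}, the phase function is fixed, and the comparison measure tends to $\mu_0$ as $T\to0$. Here the target is fixed and arbitrary, and the phase function is of size $1/T$. For the bimodal targets of \cite{AKS}, the least $W_2$-error is thus attained, is positive for every $T>0$, and is $\mathcal O(\sqrt T)$ as $T\to0$.

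The rate is optimal in the worst case, and particular targets may allow smaller errors. Since $W_1\le W_2$, the upper bound also holds for $W_1$, where we do not claim optimality. The second term in \eqref{eq:upper} is exact for Dirac targets. We have not optimized $C_0$, and we do not know whether the factor $d$ in \eqref{eq:upper} can be removed.
\end{remark}

\end{document}
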